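\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pop}{\mathcal{P}}

\title{DiRe Committees: When One Extra Seat Reconciles\\ Diversity and Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diverse and representative (DiRe) committee meets a lower quota for every candidate group and contains a prescribed number of members from the winning committee of every voter population. We ask how many seats guarantee that one exists. We assume that each population's own $k$-member committee meets the diversity quotas, and that the populations are owed at most $k$ seats in total. With one candidate attribute, $k$ seats suffice. With two they do not.

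Our main theorem is that with two attributes \emph{one} extra seat suffices, provided that $k$ is at least a constant times $q^{17}$, where $q$ is the number of groups under one of the attributes. The other attribute may have any number of groups, there may be any number of populations, and their committees may overlap arbitrarily. The committee can be found in expected polynomial time. With three attributes the guarantee is lost: the worst-case number of extra seats is linear in the number of groups, however large $k$ is. The main theorem also proves the two-matroid conjecture of Aharoni and Berger for common bases of two partition matroids of rank $k$, one of which has at most a small constant times $k^{1/17}$ parts.
\end{abstract}

\section{Introduction}

A committee is often expected both to resemble a society and to be chosen by all parts of it. The first demand concerns candidates: a parliament may need a given number of members from each district and of each gender. The second concerns voters: each community should see some of its preferred candidates elected. Relia's DiRe model~\cite{relia} keeps the two apart. Every candidate group has a \emph{diversity constraint}. Every voter population has its own winning committee of size $k$, together with a \emph{representation constraint} that says how many members of that committee must be seated.

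Relia showed that it is NP-hard to decide whether all constraints can be met, and found in experiments that they often cannot. Since it is unclear which human group should give way, that paper proposes relaxing the committee size, and it leaves existence guarantees open. We study how far the size must be relaxed.

Some assumption is needed. If the diversity constraints take $k$ candidates whom no population supports, then the seats for diversity and the seats for representation simply add up. We assume that \emph{each population's committee is itself diverse}. This holds whenever the populations elect their committees under the same diversity constraints as the whole electorate. The two demands can still conflict.

\begin{example}
Let $k=6$. The committee needs three women and three men, and three members from each of two districts, North and South. There are two populations, and each is owed three seats. The first elects three northern women and three southern men. The second elects three northern men and three southern women. There are no other candidates.

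Both committees are diverse. However, a diverse committee of size six has as many northern women as southern men. It gives the first population an even number of seats, and so it shortchanges one of the populations. Seven seats suffice: take one southern man and two candidates of each of the other three kinds.
\end{example}

One might expect each group to cause its own rounding problem, so that the number of extra seats grows with the number of groups. With three attributes this is what happens. With two attributes and a large enough committee, all the rounding problems can be merged into one.

\textbf{Contributions.} Suppose that every population's committee is diverse, and let $L$ be the sum of the representation constraints.
\begin{itemize}
\item For two attributes, one of which has at most $q$ groups, we prove that a DiRe committee of size at most $\max\{k+1,L\}$ exists whenever $k\ge C_0q^{17}$, where $C_0$ is an absolute constant. This size is optimal in the worst case. If $L\le k$, one can instead keep exactly $k$ seats and meet every constraint but one, with a single group lacking a single member.
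\item For one attribute, $\max\{k,L\}$ seats suffice. For any number of attributes, one further seat per group suffices, and for three attributes this is tight up to a constant factor. These results are simpler, and they show that the main theorem cannot be extended beyond two attributes.
\item The main theorem yields the conjectured optimal bound in a new case of the Aharoni--Berger conjecture (Corollary~\ref{cor:ab}).
\end{itemize}
The threshold $C_0q^{17}$ is large, so the main theorem is an asymptotic statement. For two attributes and arbitrary $k$ we prove only the bound $\max\{k+q,L\}$.

\section{Related Work}

\paragraph{Constrained Multiwinner Elections and Apportionment.}
Bredereck et al.~\cite{bredereck}, Celis et al.~\cite{celis}, and Lang and Skowron~\cite{lang} study committees with requirements on candidate attributes. Relia~\cite{relia} adds voter populations and analyzes the resulting complexity. Two candidate attributes and one voter attribute define a three-dimensional table of seats. Cembrano et al.~\cite{cembrano} round such tables with a small deviation in each marginal. Their setting does not need our assumption, but their bound on the total deviation grows with the number of groups.

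\paragraph{Rainbow Matchings.}
The Ryser--Brualdi--Stein conjecture states that a Latin square of order $k$ has a partial transversal of size $k-1$. Montgomery~\cite{montgomery} proved it for large $k$. Aharoni and Berger conjectured, more generally, that from $k$ disjoint sets of size $k$, each independent in two given matroids, one can pick a common independent set of size $k-1$ with at most one element from each set. Aharoni, Kotlar, and Ziv~\cite{akz} state this conjecture and prove the bound $k-\sqrt{k}$, extending an argument of Woolbright~\cite{woolbright} and of Brouwer, de Vries, and Wieringa~\cite{brouwer}.

Arman, R\"odl, and Sales~\cite{arman} asked how several perfect matchings can be combined in prescribed proportions. Anastos et al.~\cite{anastos} conjectured that in bipartite graphs only one edge need be lost, and Boyadzhiyska, Christoph, and Szab\'o~\cite{bcs} proved this for three matchings. Hall~\cite{hall} had settled the case of addition tables of abelian groups.

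\paragraph{Fair Representation in Arrays.}
A related problem asks for a diagonal of a square array on which each of $q$ symbols has about its average frequency. Aharoni et al.~\cite{fair} obtained sharp bounds for $q\le3$, as did Cavenagh and Mammoliti~\cite{cavenagh} for frequency squares. For general arrays, Alon~\cite{alon} bounded the error by a function of $q$, and Hogan, Scott, and Tsarev~\cite{hogan} obtained $O(q^2)$. For large arrays whose rows all have the same symbol counts, we reduce the error to one misplaced entry.

The papers \cite{akz,bcs,cavenagh} are closest to ours. We obtain the optimal loss of one with no bound on the number of sets being combined, and with $q$ allowed to grow polynomially in $k$. Lemma~\ref{lem:augment} adapts the augmenting argument of \cite{woolbright,brouwer,akz}. Preparing local corrections in advance is the idea of the absorbing method~\cite{rrs}, and passing a single error along a chain is in the spirit of \cite{hall}. Theorem~\ref{thm:general} is a standard argument about faces of matroid polytopes, as in \cite{grandoni}.

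\section{Preliminaries and Notation}

\paragraph{Candidate Groups.}
Each of $\mu$ attributes partitions the candidate set $C$ into groups. We write $\G$ for the collection of all groups. A group $G$ has an integer diversity constraint $l^D_G\ge0$. A committee $W\subseteq C$ is \emph{diverse} if $|W\cap G|\ge l^D_G$ for all $G\in\G$.

\paragraph{Voter Populations.}
There is a nonempty collection $\Pop$ of populations, which may arise from any number of voter attributes. A population $P$ has a winning committee $W_P\subseteq C$ of size $k$ and a representation constraint $l^R_P\in\{0,\dots,k\}$. The voting rule that produces $W_P$ is arbitrary. A committee $W$ is \emph{representative} if $|W\cap W_P|\ge l^R_P$ for all $P\in\Pop$. We put
\[
L=\sum_{P\in\Pop}l^R_P .
\]
With $n$ voters, one voter attribute, and proportional constraints $l^R_P=\lfloor k|P|/n\rfloor$, we have $L\le k$.

\paragraph{DiRe Committees.}
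A \emph{DiRe committee} is a diverse and representative committee of any size. All constants hidden in $O(\cdot)$ are absolute.

\section{Consistent Instances and Claim Systems}

\begin{definition}\textbf{Consistent instance:}
An instance is \emph{consistent} if $W_P$ is diverse for every $P\in\Pop$.
\end{definition}

No guarantee for consistent instances can be below $\max\{k,L\}$, since the diversity constraints may sum to $k$ and the committees $W_P$ may be disjoint. To study two attributes, we treat each seat owed to a population as a separate claim.

\begin{definition}\textbf{Claim system:}
A \emph{claim system} has a finite set of candidates, partitioned into \emph{districts} and also into $q$ \emph{colors}. It has $k$ \emph{claims}, and claim $t$ comes with a set $B_t$ of $k$ candidates. Every $B_t$ has exactly $r_D$ members in district $D$ and exactly $u_j\ge1$ members of color $j$. The sets may overlap or coincide.

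A \emph{selection} consists of distinct candidates $b_1\in B_1,\dots,b_k\in B_k$, exactly $r_D$ of which lie in each district $D$. If $u'_j$ of them have color $j$, its \emph{shortage} is $\sum_j\max\{0,u_j-u'_j\}$.
\end{definition}

\begin{lemma}\label{lem:reduction}
Consider a consistent instance with two attributes, the second of which has at most $q$ groups. There is a claim system with $k$ claims and at most $q+1$ colors in which every selection of shortage $d$ yields
\begin{enumerate}
\item a DiRe committee of size at most $\max\{k+d,L\}$;
\item if $L\le k$, a representative committee of size $k$ that meets the constraints of the first attribute and misses those of the second by at most $d$ in total.
\end{enumerate}
All constructions take polynomial time. If the constraints of the second attribute sum to $k$, there are at most $q$ colors.
\end{lemma}

\begin{proof}
For each $P$ and $G$, mark exactly $l^D_G$ members of $W_P\cap G$ for $G$. Replace each $c\in W_P$ by a \emph{copy} $(c,a,b)$. Here $a$ is the group of $c$ under the first attribute if $P$ marked $c$ for it, and $a=*$ otherwise. The entry $b$ is defined likewise for the second attribute. Take $a$ as the district and $b$ as the color, and drop unused colors. All populations now have the same district counts and color counts.

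Give $l^R_P$ claims to $P$, each with the set of copies of $W_P$. If $L<k$, add claims for an arbitrary population. If $L>k$, set $L-k$ claims aside.

Take a selection of shortage $d$, and let $W$ be the set of underlying candidates. Different claims of one population receive different members of $W_P$. A candidate may, however, be selected through several copies. Suppose that $\nu\ge1$ of its copies are selected, of which $\nu_i$ are marked under attribute $i$. Merging them loses
\[
\max\{0,\nu_1-1\}+\max\{0,\nu_2-1\}\le \nu-1
\]
marks. The inequality holds because only one copy can carry both marks, so that $\nu_1+\nu_2\le\nu+1$. Thus at most $k-|W|$ marks are lost in total. For each lost mark, add a new member of that group if the group is still short. Then pad $W$ to size $k$. It now meets the constraints of the first attribute and misses those of the second by at most $d$. This proves (2).

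Next, process the claims that were set aside. For a claim of $P$, if some group is short, add a member of $W_P\setminus W$ from that group. One exists because $W_P$ is diverse. Otherwise add any member of $W_P\setminus W$, if there is one. Finally, fill any remaining shortage. At most $\max\{d,L-k\}$ candidates are added, which proves (1).
\end{proof}

\section{Existence Results}

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
Candidate attributes & Always sufficient & Sometimes necessary\\
\hline\hline
$\mu=1$ & $0$ & $0$\\ \hline
$\mu=2$, any $k$ & $q$ & $1$\\ \hline
$\mu=2$, $k\ge C_0q^{17}$ & $\mathbf{1}$ & $\mathbf{1}$\\ \hline
$\mu=3$, arbitrarily large $k$ & $|\G|$ & $|\G|/216$\\ \hline
\end{tabular}
\caption{Number of seats beyond $k$ for consistent instances with $L\le k$. For $\mu=2$, one of the attributes has at most $q$ groups, where $q\ge2$.}
\label{tab:summary}
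\end{table}

The next theorem collects our guarantees, and Table~\ref{tab:summary} compares them with the lower bounds of Section~\ref{sec:lower}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that every consistent instance has a DiRe committee of size at most
\begin{enumerate}
\item $\max\{k,L\}$, if $\mu=1$;
\item $\max\{k+q,L\}$, if $\mu=2$ and one attribute has at most $q$ groups;
\item $\max\{k+1,L\}$, if $\mu=2$, one attribute has at most $q$ groups, and $k\ge C_0q^{17}$;
\item $\max\{k,L\}+|\G|$, for every $\mu$.
\end{enumerate}
Such a committee can be found in expected polynomial time in case (3), and in polynomial time in the other cases.
\end{theorem}

Part (3) follows from Lemma~\ref{lem:reduction} and the following theorem, with $C_0=2^{17}C_1$.

\begin{theorem}\label{thm:core}
There is an absolute constant $C_1$ such that every claim system with $q$ colors and $k\ge C_1q^{17}$ claims has a selection of shortage at most one. It can be found in expected polynomial time.
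\end{theorem}

\begin{corollary}\label{cor:ab}
Let $k\ge C_1q^{17}$.
\begin{enumerate}
\item Let $B_1,\dots,B_k$ be common bases, of size $k$, of two partition matroids, one of which has at most $q$ parts. Then $k-1$ of them have distinct representatives that form a common independent set.
\item Let every row of a $k\times k$ array contain symbol $j$ exactly $u_j$ times, where $u_1+\dots+u_q=k$. Then some diagonal (one cell from each row and column) has the same symbol counts after at most one of its entries is changed.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), take the parts of the two matroids as districts and colors. If the selection has an overfull color, delete one element of that color. For (2), take cells as candidates, rows as claims, columns as districts, and symbols as colors.
\end{proof}

\subsection{Augmentation}

Fix a claim system. Create $k$ \emph{seats}, of which $r_D$ belong to district $D$.

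\begin{definition}\textbf{Arrangement:}
In an \emph{arrangement}, each seat holds a candidate from its district, and these candidates are distinct. Each seat is in one of three states.
\begin{itemize}
\item An \emph{assigned} seat has a claim $t$, holds a member of $B_t$, and is \emph{booked} in the color of that candidate. No claim has two seats.
\item A \emph{reserved} seat has no claim. It is booked in some color, which need not be the color of its candidate.
\item An \emph{open} seat has no claim and no booking.
\end{itemize}
The arrangement is \emph{valid} if each color $j$ has at most $u_j$ bookings. A claim without a seat is \emph{free}.
\end{definition}

The number of free claims equals the number of seats that are open or reserved. An arrangement in which every seat is assigned is a selection.

An \emph{alignment} of claim $t$ with an arrangement is a bijection from the seats to $B_t$ that respects districts and maps every seat holding a member of $B_t$ to that member. One exists because $B_t$ has exactly $r_D$ members in district $D$. We will use the following consequence repeatedly:
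\begin{equation}\label{eq:align}
\text{an alignment maps each seat to its own candidate or to a candidate that no seat holds.}
\end{equation}

\begin{lemma}\label{lem:augment}
Suppose that a valid arrangement has an open seat and at least $q$ free claims. By assigning at most $q$ seats anew and leaving all other seats unchanged, we can obtain a valid arrangement with one fewer open seat.
\end{lemma}

\begin{proof}
Take free claims $t_1,\dots,t_q$ and alignments $\alpha_1,\dots,\alpha_q$ for them. Call color $j$ \emph{full} if it has $u_j$ bookings. Suppose that we have found distinct full colors $j_1,\dots,j_{i-1}$, starting with $i=1$.

More than $u_{j_1}+\dots+u_{j_{i-1}}$ seats are either open or booked in these colors, whereas $\alpha_i$ maps exactly $u_{j_1}+\dots+u_{j_{i-1}}$ seats to these colors. Hence one of the former seats, say $s_i$, is mapped to a candidate of a new color $j_i$. If $j_i$ is full, continue. Since there is an open seat, not all colors are full. We therefore stop at some $i\le q$ with $j_i$ not full.

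Now trace back. The seat $s_i$ is open or is booked in $j_{i'}$ for some $i'<i$. In the latter case pass to $s_{i'}$, and continue until an open seat is reached. The seats on this path are distinct, as their bookings differ. Give each seat $s_h$ on the path the claim $t_h$ and the candidate $\alpha_h(s_h)$. These candidates have distinct colors, so by \eqref{eq:align} all seats still hold distinct candidates. Color $j_i$ gains one booking, and every other color keeps its number of bookings.
\end{proof}

\begin{lemma}\label{lem:base}
Every claim system with $q$ colors has a selection of shortage at most $q-1$, which can be found in polynomial time.
\end{lemma}

\begin{proof}
Place $B_1$ on the seats and declare all seats open. Apply Lemma~\ref{lem:augment} until at most $q-1$ seats are open. Give the remaining claims to the open seats one at a time, each time taking the candidate from an alignment with the current arrangement. The seats assigned before this last step exceed no color count, so the shortage is at most $q-1$.
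\end{proof}

Lemmas~\ref{lem:reduction} and~\ref{lem:base} prove Theorem~\ref{thm:main}(2). They also prove part (1): add a second attribute whose only group is $C$, with constraint $k$. In the same way, if the second attribute has two groups whose constraints sum to $k$, as under gender parity, then $\max\{k+1,L\}$ seats suffice for every $k$.

\subsection{One Extra Seat: Proof of Theorem~\ref{thm:core}}

Augmentation stops when too few claims are free. To finish it, we free some further claims while keeping their seats reserved. This makes all bookings correct, but leaves up to $q^2$ claims to be seated, and we have no control over which ones. We seat them along a random walk on the colors, so that most of their errors cancel. Each step leaves one further error, which is the error of rotating the claims on three random seats. We cancel it by undoing a rotation with the same error that we performed at the start.

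By Lemma~\ref{lem:base} we may assume $q\ge2$. Let $A$ be a sufficiently large integer constant, and put
\[
C_1=A^3,\qquad m=A^2q^{12},\qquad \theta=\frac1{8q^2}.
\]
Then $m/k\le 1/(Aq^5)$. We describe a polynomial-time randomized procedure that fails with probability $O(1/A)$. Repeating it until it succeeds proves the theorem.

\subsubsection{Rotations}

Start from a selection given by Lemma~\ref{lem:base}, and call it the \emph{base}. Name each claim after its seat in the base, so that seat $s$ has claim $s$. Let $c_s$ be the candidate on seat $s$, and fix an alignment $\beta_t$ of every claim $t$ with the base. These do not change during the procedure; Lemma~\ref{lem:augment} uses its own alignments. Write $u=(u_1,\dots,u_q)$, and let $u^0$ be the vector of color counts of the base. Then $\|u^0-u\|_1\le2q$.

For a triple of seats $T=(x,y,z)$, consider the three sets
\[
\{c_x,\beta_y(x)\},\qquad \{c_y,\beta_z(y)\},\qquad \{c_z,\beta_x(z)\}.
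\]
Their union is the \emph{footprint} $F(T)$, and $T$ is \emph{proper} if they are pairwise disjoint. To \emph{rotate} a proper triple is to give the seats $x,y,z$ the claims $y,z,x$ and the candidates $\beta_y(x),\beta_z(y),\beta_x(z)$, respectively. By \eqref{eq:align}, proper triples with disjoint footprints can be rotated together.

Let $\e(c)\in\mathbb{Z}^q$ be the unit vector of the color of $c$. A rotation changes the color counts by its \emph{type}
\[
\delta(T)=\e(\beta_y(x))+\e(\beta_z(y))+\e(\beta_x(z))-\e(c_x)-\e(c_y)-\e(c_z).
\]
There are at most $q^6$ types. If $x,y,z$ are independent and uniform, then for every candidate $c$,
\begin{equation}\label{eq:uniform}
\Pr[c\in F(T)]\le\frac6k,\qquad
\Pr[T\text{ is not proper}]\le\frac6k,\qquad
\E\,\delta(T)=\frac{3(u-u^0)}{k}.
\end{equation}
The first bound holds because every $\beta_t$ is injective. For the second, \eqref{eq:align} shows that a triple that is not proper has two equal seats or two equal new candidates. Each of these six events has probability at most $1/k$; for instance, given $y$ and $z$, at most one $x$ satisfies $\beta_y(x)=\beta_z(y)$. The identity holds because every $B_t$ has color counts $u$.

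\subsubsection{Step 1: Planting Rotations}

Draw independent uniform triples $T_1,\dots,T_m$. Discard each one that is not proper or whose footprint meets that of another. By \eqref{eq:uniform}, the expected number discarded is at most $42m^2/k$. Rotate the others, and let $u^1$ be the resulting color counts.

Since $\|\delta(T)\|_2\le\|\delta(T)\|_1\le6$, independence and the Cauchy--Schwarz inequality give
\[
\E\Bigl\|\sum_{i=1}^m\bigl(\delta(T_i)-\E\,\delta(T_i)\bigr)\Bigr\|_1\le6\sqrt{qm}.
\]
Therefore
\begin{equation}\label{eq:error}
\E\|u^1-u\|_1\le 2q+\frac{6qm}{k}+6\sqrt{qm}+\frac{252m^2}{k}=O\Bigl(\frac{m}{Aq^5}\Bigr).
\end{equation}

Open at most $\|u^1-u\|_1$ seats to make the arrangement valid. Then apply Lemma~\ref{lem:augment} until at most $q-1$ seats are open. We call these two operations the \emph{repair}. Opening, reserving, or newly assigning a seat counts as a \emph{change} of that seat. The repair makes at most $(q+1)\|u^1-u\|_1$ changes.

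A planted rotation is \emph{intact} as long as none of its seats has been changed since, and no member of its footprint has been put on another seat. An intact rotation can be undone, and undoing it leaves the others intact. A change spoils at most two rotations: one through the seat and one through the new candidate. By \eqref{eq:error}, the number $Z$ of triples that are discarded or spoiled in Step 1 satisfies
\begin{equation}\label{eq:lost}
\E Z=O\Bigl(\frac{m}{Aq^4}\Bigr).
\end{equation}

Let $U$ consist of the footprints of $T_1,\dots,T_m$, the base candidates of all seats changed by the repair, and all candidates placed by the repair. Then $\E|U|=O(m)$. Call a type \emph{scarce} if, at the end of Step 1, fewer than $3q^2$ intact rotations have that type. Call a triple \emph{bad} if it is not proper, its footprint meets $U$, or its type is scarce.

\begin{claim}\label{cl:bad}
The expected fraction of the $k^3$ triples that are bad is $O(1/(Aq^4))$.
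\end{claim}

\begin{proof}
By \eqref{eq:uniform}, the first two causes contribute $O(m/k)$. Let $p_v>0$ be the fraction of triples of type $v$, and let $N_v$ be the number of the $T_i$ of type $v$. Chebyshev's inequality gives $\Pr[N_v<mp_v/2]\le4/(mp_v)$. So the types with $N_v<mp_v/2$ have expected total fraction at most $4q^6/m$.

Every other type has $p_v\le2N_v/m$. The sum of $N_v$ over scarce types is at most $Z+3q^2\cdot q^6$. The expected fraction of triples of scarce type is thus at most
\[
\frac{4q^6+2\,\E Z+6q^8}{m}=O\Bigl(\frac1{Aq^4}\Bigr),
\]
by \eqref{eq:lost} and the choice of $m$.
\end{proof}

\subsubsection{Step 2: Reserving Seats}

A reserved seat $x$ will later receive $\beta_y(x)$ for some claim $y$. Because the sets $B_t$ overlap, augmentation might meanwhile put all the likely values of $\beta_y(x)$ on other seats. We prevent this by keeping one such value on $x$.

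If some candidate equals $\beta_y(x)$ for at least $\theta k$ claims $y$, let $f(x)$ be such a candidate. Otherwise let $f(x)=c_x$. A given candidate equals $\beta_y(x)$ for at most $k$ pairs $(x,y)$. It therefore lies in $\{c_x,f(x)\}$ for at most $1+1/\theta\le9q^2$ seats $x$.

Draw independent uniform seats $x_1,\dots,x_{q^2}$. The procedure fails unless the sets $\{c_{x_i},f(x_i)\}$ are disjoint from one another and from $U$. The probability of this failure is at most
\[
q^2\cdot\frac{9q^2}{k}\,\bigl(\E|U|+2q^2\bigr)=O(1/A).
\]
If it does not fail, each $x_i$ is still as in the base, and by \eqref{eq:align} no other seat holds $f(x_i)$. Free the claim $x_i$, put $f(x_i)$ on seat $x_i$, and reserve that seat \emph{in the color of $c_{x_i}$}. No booking changes.

Now apply Lemma~\ref{lem:augment} until no seat is open. This takes at most $q-1$ applications. Before each of them, at least $q^2-(q-2)q\ge q$ seats are still reserved, so enough claims are free. At the end, every color $j$ has exactly $u_j$ bookings.

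Let $J$ be the set of indices $i$ for which $x_i$ is still reserved. There are $|J|$ free claims; name them $t_i$, $i\in J$. Let $V$ consist of the base candidates of all seats changed in Step 2 and all candidates placed in Step 2. Then $|V|\le4q^2$. For $i\in J$, define
\[
Y_i=\{y:\ \beta_y(x_i)=f(x_i)\ \text{ or }\ \beta_y(x_i)\notin V\}.
\]
We have
\begin{equation}\label{eq:safe}
|Y_i|\ge\theta k.
\end{equation}
This is immediate in the first case of the definition of $f(x_i)$. In the second case, each member of $V$ excludes fewer than $\theta k$ claims, so $|Y_i|\ge k-4q^2\theta k=k/2$.

\subsubsection{Step 3: Chaining the Free Claims}

Draw a \emph{current color}, choosing $j$ with probability $u_j/k$. For each $i\in J$ in increasing order, do the following.
\begin{enumerate}
\item Draw $y_i$ uniformly from $Y_i$, independently of the other draws in Step 3.
\item Draw $z_i$ uniformly from the seats $z$ for which $\beta_{x_i}(z)$ has the current color.
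\item Make the color of $\beta_{t_i}(z_i)$ the current color.
\end{enumerate}

Condition on Steps 1 and 2. Every alignment maps exactly $u_j$ seats to color $j$. So if the current color has distribution $u/k$, then $z_i$ is uniform over all seats, and the next current color again has distribution $u/k$. By induction, \emph{every $z_i$ is uniform, whatever the claims $t_i$ are}. With \eqref{eq:safe}, this gives
\begin{equation}\label{eq:density}
\Pr[(y_i,z_i)=(y,z)\mid\text{Steps 1 and 2}]\le\frac1{\theta k^2}\qquad\text{for all }y,z.
\end{equation}
The seats $z_i$ are not independent. However, let $S$ be a set of at most four seats determined by Steps 1 and 2, the $y$'s, and the earlier $z$'s. Summing over the current color gives
\begin{equation}\label{eq:walk}
\Pr[z_i\in S\mid\text{Steps 1 and 2}]\le\sum_{j=1}^q\frac{u_j}{k}\cdot\frac4{u_j}=\frac{4q}{k}.
\end{equation}

For $i\in J$, put $T'_i=(x_i,y_i,z_i)$ and
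\[
F_i^1=\{c_{x_i},\beta_{y_i}(x_i)\},\qquad
F_i^2=\{c_{y_i},\beta_{z_i}(y_i)\},\qquad
F_i^3=\{c_{z_i},\beta_{t_i}(z_i)\}.
\]
The procedure fails unless
\begin{enumerate}
\item[(a)] no triple $T'_i$ is bad;
\item[(b)] all sets $F_i^2$ and $F_i^3$ avoid $U\cup V$;
\item[(c)] the $3|J|$ sets $F_i^1,F_i^2,F_i^3$ are pairwise disjoint.
\end{enumerate}

\begin{claim}
The procedure fails in Step 3 with probability $O(1/A)$.
\end{claim}

\begin{proof}
We take $J=\emptyset$ if Step 2 has failed.

(a) Given Step 1, the seat $x_i$ is uniform. By \eqref{eq:density}, for every triple $T$,
\[
\Pr[i\in J\text{ and }T'_i=T\mid\text{Step 1}]\le\frac1{\theta k^3}.
\]
The set of bad triples is determined by Step 1. By Claim~\ref{cl:bad} and a union bound over $i$, condition (a) fails with probability at most $q^2\theta^{-1}\cdot O(1/(Aq^4))=O(1/A)$.

(b) Condition on Steps 1 and 2. Once $z_i$ is fixed, both entries of $F_i^2$ are injective functions of $y_i$. Both entries of $F_i^3$ are injective functions of $z_i$. So each of the two sets meets $U\cup V$ with probability at most $2|U\cup V|/(\theta k)$. Summing over $i$ and taking expectations gives $O(q^4m/k)=O(1/A)$.

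(c) Under (a), the sets $F_i^1$ and $F_i^2$ are disjoint. Every other pair of sets falls into one of three cases.
\begin{itemize}
\item One set is $F_i^2$. Then the other does not depend on $y_i$. Conditioning on all other draws shows that they meet with probability at most $4/(\theta k)$.
\item One set is $F_i^3$, and the other is some $F_{i'}^1$ or is $F_{i'}^3$ with $i'<i$. By \eqref{eq:walk}, they meet with probability at most $4q/k$.
\item The sets are $F_i^1$ and $F_{i'}^1$. Since $x_i\ne x_{i'}$, by \eqref{eq:align} they meet only if $\beta_{y_i}(x_i)=\beta_{y_{i'}}(x_{i'})$. At most $k^3$ values of $(x_i,y_i,x_{i'},y_{i'})$ satisfy this equation. Each occurs, together with $i,i'\in J$, with probability at most $1/(\theta^2k^4)$. So the sets meet with probability at most $1/(\theta^2k)$.
\end{itemize}
There are $O(q^4)$ pairs, so the total probability is $O(q^8/k)=O(1/A)$.
\end{proof}

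Suppose that (a)--(c) hold. By (b), the seats $y_i$ and $z_i$ are still as in the base. For each $i\in J$, give
\[
\text{the seats }x_i,\ y_i,\ z_i\quad\text{the claims }y_i,\ z_i,\ t_i\quad\text{and the candidates }\beta_{y_i}(x_i),\ \beta_{z_i}(y_i),\ \beta_{t_i}(z_i).
\]
We check that the result is an arrangement. By (c), the seats involved are distinct, and so are their new candidates. Before this operation, every candidate on a seat lies in $U\cup V$ or is the base candidate of that seat. By (a), (b), and the definition of $Y_i$, each new candidate either avoids $U\cup V$ or is $f(x_i)$ staying on $x_i$. By \eqref{eq:align}, no different seat holds it.

Every seat is now assigned, so the bookings are the true color counts. Seat $x_i$ had been booked in the color of $c_{x_i}$. The counts are therefore
\begin{equation}\label{eq:counts}
u+\sum_{i\in J}\delta(T'_i)+\sum_{i\in J}\Bigl(\e(\beta_{t_i}(z_i))-\e(\beta_{x_i}(z_i))\Bigr).
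\end{equation}

\subsubsection{Step 4: Undoing Rotations}

By (a), each type $\delta(T'_i)$ had at least $3q^2$ intact rotations after Step 1. The augmentations in Step 2 spoiled at most $2q^2$ rotations. The reservations and Step 3 spoiled none, because the candidates they placed and the base candidates of the seats they changed all avoid $U$. Since $|J|\le q^2$, we can choose distinct intact rotations, one of type $\delta(T'_i)$ for each $i\in J$. Undo them.

This cancels the first sum in \eqref{eq:counts}. In the second sum, term $i$ is the unit vector of the current color after round $i$ minus that of the current color before it. The sum thus telescopes to the difference of two unit vectors. We have obtained a selection of shortage at most one, which proves Theorem~\ref{thm:core}.\qed

\subsection{Any Number of Attributes}

The following theorem proves Theorem~\ref{thm:main}(4).

\begin{theorem}\label{thm:general}
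Every consistent instance has a DiRe committee of size at most $\max\{k,L\}+|\G|$, which can be found in polynomial time.
\end{theorem}

\begin{proof}
List each $W_P$ exactly $l^R_P$ times. Add repetitions or set entries aside to obtain $k$ sets $B_1,\dots,B_k$. Their systems of distinct representatives are the bases of a transversal matroid on $C$. Let $Q$ be its base polytope.

Sending weight $1/k$ from each index $t$ to each member of $B_t$ is a fractional matching that saturates all indices. Hence the average of the indicator vectors of the $B_t$ lies in $Q$. By consistency, this point also satisfies $\sum_{c\in G}w_c\ge l^D_G$ for all $G\in\G$. Compute a vertex $w$ of the polytope that these $|\G|$ inequalities cut from $Q$.

The smallest face of $Q$ containing $w$ has dimension at most $|\G|$. That face is the base polytope of a matroid, and the union of its bases is the support $W$ of $w$. Fix one such basis $B$. Each $c\in W\setminus B$ lies in a basis of the form $B-c'+c$, and the differences between these bases and $B$ are linearly independent vectors. Thus $|W|\le k+|\G|$.

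The set $W$ is diverse because $w\le1$, and it contains distinct representatives of the $B_t$. For each entry $W_P$ that was set aside, add a member of $W_P\setminus W$ if there is one.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both constructions have two disjoint populations and $L=k$. To realize them as elections, give $P$ exactly $l^R_P$ voters, all of whom rank $W_P$ at the top. Then $W_P$ is the $k$-Borda committee of $P$, and the representation constraints are proportional.

\begin{theorem}
For every $q\ge2$ and every multiple $k$ of $q$, there is a consistent instance with $L=k$ and two attributes of $q$ groups each in which every DiRe committee has at least $k+1$ members.
\end{theorem}

\begin{proof}
Index the groups of each attribute by $\mathbb{Z}_q$, and give each the constraint $k/q$. For every $i$, the committee $W_1$ has $k/q$ candidates with attributes $(i,i)$, and $W_2$ has $k/q$ candidates with attributes $(i,i+1)$. There are no other candidates.

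A diverse committee $W$ of size at most $k$ meets every diversity constraint with equality. Suppose that it has $a_i$ members of kind $(i,i)$ and $b_i$ of kind $(i,i+1)$. Then $a_i+b_i=k/q=b_i+a_{i+1}$, so all $a_i$ are equal and $q$ divides $|W\cap W_1|$. Choose $l^R_1$ not divisible by $q$, and put $l^R_2=k-l^R_1$. Then $W$ is not representative.
\end{proof}

\begin{theorem}
For every even $q\ge4$ and every odd $N$, there is a consistent instance with $L=k=qN$ and three attributes of $q$ groups each in which every DiRe committee has at least $k+q/72=k+|\G|/216$ members.
\end{theorem}

\begin{proof}
Marcus, Spielman, and Srivastava~\cite{mss} proved that there is a $3$-regular bipartite multigraph with $q$ vertices on each side whose second largest adjacency eigenvalue is at most $2\sqrt2$. By the standard spectral bound on cuts, every set $S$ of at most $q$ vertices is left by at least $\frac{3-2\sqrt2}{2}|S|\ge|S|/12$ edges.

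Create $N$ candidates at each vertex. Each edge defines a group, which consists of the candidates at its two ends and has constraint $N$. By K\H{o}nig's theorem the edges split into three perfect matchings, and these are the attributes. Let $W_1$ and $W_2$ consist of all candidates on the left and on the right, respectively. Both are diverse. Put $l^R_1=l^R_2=k/2$.

Let a DiRe committee $W$ have $a_v$ members at vertex $v$. Put $\varphi(v)=a_v$ on the left and $\varphi(v)=N-a_v$ on the right. Diversity says that $\varphi(v)\ge\varphi(v')$ for every edge $vv'$ with $v$ on the left. Hence
\[
|W|-k=\sum_{\text{left}}\varphi-\sum_{\text{right}}\varphi=\frac13\sum_{\text{edges }vv'}|\varphi(v)-\varphi(v')|.
\]
Let $M$ be an integer median of $\varphi$. For each integer $h\ge1$, the sets $\{\varphi\ge M+h\}$ and $\{\varphi\le M-h\}$ have at most $q$ vertices each. Summing the cut bound over all these sets gives
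\[
\sum_{\text{edges }vv'}|\varphi(v)-\varphi(v')|\ge\frac1{12}\sum_v|\varphi(v)-M|.
\]
Representation says that the mean of $\varphi$ is at least $N/2$ on the left and at most $N/2$ on the right. Since $N$ is odd, $|M-N/2|\ge1/2$. So one of the two sides contributes at least $q/2$ to $\sum_v|\varphi(v)-M|$, and $|W|-k\ge q/72$.
\end{proof}

Taking $N=1$ shows that three attributes can force the committee to grow by a constant factor. Taking $N$ large shows that no lower bound on $k$ in terms of the number of groups restores the one-seat guarantee.

\section{Conclusion and Future Work}

\paragraph{Conclusion:}
Suppose that every population elects a diverse committee and that the populations are owed at most $k$ seats. The worst-case cost of honoring all constraints is then zero seats for one attribute. It is exactly one seat for two attributes, once $k$ is polynomially large in the number of groups under one of them. For three attributes it is linear in the number of groups.

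\paragraph{Future Work:}
We do not know whether one extra seat suffices for two attributes and every $k$. We have not optimized the exponent $17$, but removing the threshold from Theorem~\ref{thm:core} altogether would prove the Ryser--Brualdi--Stein conjecture for all orders. Another question is whether the districts can be replaced by an arbitrary matroid, which would cover hierarchical quotas. Our proof relies on exchanges with disjoint footprints being compatible, and this fails in general matroids. Finally, our results concern feasibility. It remains open how much of a voting rule's score can be preserved along with the one-seat guarantee.

\end{document}
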